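# THE SIMULATION COST OF REBALANCING A PORTFOLIO OF NONLINEAR DERIVATIVE SECURITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we determine how many simulated paths are needed to evaluate the risk of a rebalanced portfolio of derivative securities whose prices are unknown conditional expectations. We assume bounded payoffs and positions, and a computable real-world density with a bounded eighth moment under the pricing measure. If the positions have bounded $p$th-order variation in a moment sense and the loss function has smoothness $s\in[1,2]$, then error $\varepsilon$ is attained with $O(\varepsilon^{-2\max\{1,p/s\}}\log^4(1/\varepsilon))$ paths, uniformly in the number of trading dates. No algorithm that accesses the model only by simulation has a smaller worst-case exponent. For convex losses, the same exponent suffices to optimize over combinations of finitely many trading rules. For rules of bounded quadratic variation, the optimal exponent is 2 for mean-variance optimization and 4 for conditional value-at-risk.

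## 1 INTRODUCTION

The risk of a portfolio of derivative securities depends on future prices, which are conditional expectations and often have to be simulated. For a portfolio that is held unchanged until a single risk horizon, Wang et al. (2023) showed that this nesting is harmless under the mean-variance (MV) criterion of Markowitz (1952). Following Goda (2017), they used two conditionally independent inner samples per scenario to estimate the covariance matrix of returns without bias. Error $\varepsilon$ then costs $O(\varepsilon^{-2})$ paths, and no pricing function has to be approximated.

The single-horizon problem has been studied extensively. Gordy and Juneja (2010) analyzed standard nested simulation, and Sun et al. (2011) showed that a bounded inner sample size suffices for the variance. The multilevel method of Giles (2008) reaches or nearly reaches the cost $\varepsilon^{-2}$ for nonsmooth criteria such as conditional value-at-risk (CVaR); see Bujok et al. (2015), Giles and Haji-Ali (2019), and Liang et al. (2026). Syed and Wang (2023) treated any fixed number of nested levels.

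Derivative portfolios, however, are rebalanced, and their gain involves an unknown price at each of $H$ trading dates. Work on dynamic strategies typically replaces the inner simulations by a fitted surrogate (Baysal et al. 2008; Lin and Yang 2020). Without a surrogate, drawing two inner samples at every date costs $O(H\varepsilon^{-2})$ paths for positions that move like a diffusion. Thinning the dates and applying the multilevel method removes $H$, but the resulting bound is $O(\varepsilon^{-4})$. To our knowledge, it was not known whether rebalancing must cost this much.

In this paper, we show that the answer depends on the order of variation $p$ of the positions and the smoothness $s\in[1,2]$ of the loss. Suppose that payoffs and positions are bounded, and that the real-world density is computable and has a bounded eighth moment. Then the worst-case cost of estimating an expected loss is $\varepsilon^{-\kappa}$ up to logarithmic factors, where

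$$\kappa=2\max\{1,\ p/s\}.$$

In the following four cases, this is also the optimal exponent for choosing the best combination of finitely many trading rules.

| Positions | MV ($s=2$) | CVaR ($s=1$) |
|---|---|---|
| Bounded turnover ($p=1$) | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| Bounded quadratic variation ($p=2$) | $\varepsilon^{-2}$ | $\varepsilon^{-4}$ |

The MV criterion therefore has a computational advantage that cannot be seen at a single horizon. The upper bounds require no Markov property and no continuity of payoffs or prices.

The method uses two inner samples to decide which way the outer path continues. This produces an exact sample from a measure tilted by the unknown gain. Differentiating in the tilt gives the first-order effect of all small trades without estimating the prices at which they take place.

Several ingredients come from elsewhere. Biasing a process by inspecting random continuations is the idea behind tampering attacks in cryptography (Austrin et al. 2014; Mahloujifar and Mahmoody 2017), and Theorem 1(a) is a variant of it. We extract the linear term of a product as in the theory of $K$-convexity (Pisier 1989), and we thin trading dates as in Karandikar (1995). The lower bound uses heavy paths (Sleator and Tarjan 1983) and a two-point maximum principle in the manner of Andrews and Clutterbuck (2009).

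Section 2 sets up the problem, and Section 3 presents the method and its budget. Section 4 treats optimization, Section 5 gives the lower bounds, and Section 6 concludes. The proofs are collected in the appendix.

## 2 PROBLEM FORMULATION

Consider $d$ securities traded at dates $t=0,\dots,H$, where $H$ is the last maturity. Let $X_t$ be the history of the risk factors up to date $t$, with $X_0$ fixed, and let $\mathbf Y=\mathbf Y(X_H)\in\mathbb R^d$ collect the discounted cumulative cash flows. We write $\mathrm E$ and $\|\cdot\|_q$ for the expectation and the $L^q$ norm under the pricing measure $Q$, and $|\cdot|$ for the Euclidean norm. The values of the securities are

$$\mathbf V_t\triangleq\mathrm E[\mathbf Y\mid X_t].$$

Risk is measured under the real-world measure $P$, which has density $L=L(X_H)$ with respect to $Q$.

A *trading rule* $\mathbf z$ specifies positions $\mathbf z_t=\mathbf z_t(X_t)\in\mathbb R^d$, with $\mathbf z_H=\mathbf 0$. Its gain is

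$$G=G(\mathbf z)\triangleq\sum_{t=0}^{H-1}\mathbf z_t^\top(\mathbf V_{t+1}-\mathbf V_t).$$

The setting of Wang et al. (2023) corresponds to a position that is constant before the risk horizon and zero afterwards. Our first goal is to estimate $\mathrm E_P[f(G)]=\mathrm E[Lf(G)]$ for a loss function $f$.

A *run* starts from $X_0$ or from any history $X_t$ generated earlier, and continues it to date $H$ under $Q$ with fresh randomness. It returns the path together with $\mathbf Y$, $L$ and the positions. An algorithm may choose its runs adaptively, but has no other access to the model. Its *budget* is the number of runs. If prices were known in closed form, ordinary Monte Carlo would need a budget of order $\varepsilon^{-2}$.

Fix $M\ge2$, $p\ge1$ and $s\in[1,2]$. We make the following assumptions.

**Assumption 1** $|\mathbf Y|\le1$ and $\|L\|_8\le M$.

**Assumption 2** $|\mathbf z_t|\le1$ for all $t$, and for all stopping times $0\le\sigma_0\le\sigma_1\le\dots\le H$,

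$$\Big\|\sum_i|\mathbf z_{\sigma_{i+1}}-\mathbf z_{\sigma_i}|^p\Big\|_4\le M.$$

**Assumption 3** $f(y)=f(0)+\int_0^yf'$, where $|f(0)|,|f'(0)|\le M$ and $|f'(y)-f'(y')|\le M|y-y'|^{s-1}$ for $y\ne y'$.

Assumption 2 with $p=1$ bounds the turnover. With $p=2$, it covers positions sampled from a bounded Itô process with bounded coefficients on a fixed time interval. In that case, Burkholder's square-function inequality gives an $M$ that does not depend on the sampling frequency.

Assumption 3 holds with $s=2$ for $y$ and $y^2$, and with $s=1$ for Lipschitz losses. It also holds for $f(y)=((-y)^+)^s$, whose expectation is the *lower partial moment* of order $s$. Unless stated otherwise, $C$ denotes a constant that depends only on $M$, $p$ and $s$.

## 3 A SIMULATION METHOD

### 3.1 Steering a Path with Two Inner Runs

Let $0=\sigma_0<\dots<\sigma_N=H$ be stopping times, where $N$ may be random. Let $\mathbf a$ be a rule with $|\mathbf a_t|\le1$ that is constant on each $[\sigma_i,\sigma_{i+1})$. Replacing each price in $G(\mathbf a)$ by a simulated payoff costs about $N$ runs and can add variance of order $N$. The following sampler avoids this variance.

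Fix $\lambda\in[-1/2,1/2]$, start from $X_0$, and repeat these steps until date $H$ is reached.

1. From the current history $X_{\sigma_i}$, make two runs, with payoffs $\mathbf Y$ and $\mathbf Y'$.
2. Select the first with probability $\frac12\{1+\lambda\mathbf a_{\sigma_i}^\top(\mathbf Y-\mathbf Y')\}$, and the second otherwise.
3. Keep the selected run up to its time $\sigma_{i+1}$, and discard everything else.

The law of the resulting path is described in the following theorem, which is proved in Section A.1.

**Theorem 1** Suppose that $|\mathbf Y|\le1$, and let

$$\mathcal E_\lambda\triangleq\prod_{i=0}^{N-1}\left\{1+\lambda\,\mathbf a_{\sigma_i}^\top(\mathbf V_{\sigma_{i+1}}-\mathbf V_{\sigma_i})\right\}.$$

(a) The law of the sampled path has density $\mathcal E_\lambda$ with respect to $Q$.

(b) $\mathrm E|\mathcal E_\lambda|^2\le2$ for every complex $\lambda$ with $|\lambda|\le1/5$.

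The derivative of $\mathcal E_\lambda$ at zero is $G(\mathbf a)$. To exploit this, let $Z$ be any statistic computed from a path and from $c_Z=c_Z(X_H)$ fresh runs started along it. For an integer $n\ge1$, define

$$\theta_r=\frac{(2r-1)\pi}{2n},\qquad \pi_r=\frac1{4n^2\sin^2(\theta_r/2)},\qquad r=1,\dots,2n.$$

The $\pi_r$ sum to one. Draw $r$ with probability $\pi_r$, sample a path with $\lambda=(\sin\theta_r)/10$, compute $Z$ on it, and return

$$\hat D\triangleq10\,n\,(-1)^{r+1}Z.$$

The next proposition, proved in Section A.2, shows that $\hat D$ estimates $\mathrm E[ZG(\mathbf a)]$ with a variance bound that does not involve $N$. Its norms refer to a path drawn from $Q$.

**Proposition 1** Suppose that $|\mathbf Y|\le1$ and $\|Z\|_4<\infty$. The bias of $\hat D$ as an estimator of $\mathrm E[ZG(\mathbf a)]$ is at most $15n2^{-n}\|Z\|_2$ in absolute value. Its standard deviation is at most $12n\|Z\|_4$, and its expected budget is at most $\sqrt2\,\|2N+c_Z\|_2$.

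### 3.2 A Multilevel Estimator

For $k\ge0$, we thin the rule $\mathbf z$ by trading only when the desired position has moved by more than $2^{-k}$. Set $\sigma_0=0$, and let $\sigma_{i+1}$ be the first $t>\sigma_i$ with $|\mathbf z_t-\mathbf z_{\sigma_i}|>2^{-k}$, or $H$ if there is none. Let $N_k$ be the first index with $\sigma_{N_k}=H$, and let $\mathbf z^{[k]}$ hold $\mathbf z_{\sigma_i}$ on $[\sigma_i,\sigma_{i+1})$. Summation by parts gives

$$G_k\triangleq G(\mathbf z^{[k]})=\sum_{i=0}^{N_k}\mathbf b_i^\top\mathbf V_{\sigma_i},\qquad \mathbf b_0=-\mathbf z_0,\quad \mathbf b_i=\mathbf z_{\sigma_{i-1}}-\mathbf z_{\sigma_i}.$$

Let $B=\sum_i|\mathbf b_i|$. Define $\hat G_k$ by dropping the terms with $\mathbf b_i=\mathbf 0$ and replacing every other $\mathbf V_{\sigma_i}$ by the average payoff of $m_i=\lceil4^k|\mathbf b_i|B\rceil$ runs from $X_{\sigma_i}$. The following lemma is proved in Section A.3.

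**Lemma 1** Under Assumptions 1 and 2, $\mathrm E[\hat G_k\mid X_H]=G_k$, $\|G\|_8\le7$, and

$$\|G-G_k\|_8+\|\hat G_k-G_k\|_8\le C2^{-k},\qquad \|N_k\|_2\le C2^{pk},\qquad \Big\|\sum_im_i\Big\|_2\le C4^{pk}.$$

The standard multilevel analysis of $f(\hat G_k)$ gives a budget of $O(\varepsilon^{-2p})$ for $p>1$. We instead resolve the gain only to accuracy $\varepsilon^{1/s}$, and account for the smaller trades to first order through Proposition 1. Set

$$\ell=\lceil\log_2(1/\varepsilon)\rceil,\qquad J=\lceil\ell/s\rceil.$$

Let $\hat G_k'$ be a second copy of $\hat G_k$, with all the estimates conditionally independent given the path. Define

$$\begin{aligned}
Z_k&\triangleq L\{f'(\hat G_k)-f'(\hat G_{k-1})\},\\
A_k&\triangleq L\{f(\hat G_k)-f(\hat G_{k-1})-f'(\hat G_{k-1})(\hat G_k-\hat G_{k-1})\}+Z_k(\hat G_k'-\hat G_k),
\end{aligned}$$

where $f(\hat G_{-1})$ and $f'(\hat G_{-1})$ are read as zero. We approximate $\mathrm E_P[f(G)]$ by

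$$\sum_{k=0}^J\mathrm E[A_k]+\sum_{k=0}^J\ \sum_{j=k+1}^{\ell}\mathrm E[Z_k(G_j-G_{j-1})].\tag{1}$$

Each $\mathrm E[A_k]$ is estimated by simulating $A_k$ directly. For the other terms, note that

$$G_j-G_{j-1}=3\cdot2^{-j}G(\mathbf a),\qquad \mathbf a=\frac{2^j}{3}\left(\mathbf z^{[j]}-\mathbf z^{[j-1]}\right).$$

This rule satisfies $|\mathbf a_t|\le1$, and it is constant on each of at most $N_j+N_{j-1}$ periods, obtained by merging the two sets of trading times. We therefore use $3\cdot2^{-j}\hat D$ with $Z=Z_k$ and $n=2\ell$. Each term is averaged over independent replications, whose numbers are given in Section A.4.

### 3.3 Budget Analysis

Our main upper bound is the following theorem, which is proved in Section A.4.

**Theorem 2** Under Assumptions 1–3, for every $\varepsilon\in(0,1/2]$, the method estimates $\mathrm E_P[f(G)]$ with root mean squared error at most $C\varepsilon$ and expected budget at most

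$$C\varepsilon^{-\kappa}\log^4(1/\varepsilon),\qquad\kappa=2\max\{1,p/s\}.$$

The constant does not depend on $H$, on $d$, or on the number of risk factors. Whenever $s\ge p$, not knowing the prices costs at most a polylogarithmic factor.

If $\mathbf Y$ is unbounded but has moments of all orders, truncation gives a budget of $O(\varepsilon^{-\kappa-\eta})$ for every $\eta>0$, with a constant that also depends on $\eta$ and on those moments (see Section A.4). This covers dynamic trading in the vanilla, binary, barrier and Asian options considered by Wang et al. (2023).

## 4 OPTIMIZATION OVER TRADING RULES

Suppose that the investor combines $K$ rules $\mathbf z^1,\dots,\mathbf z^K$ with weights $\mathbf x$ in a known nonempty compact convex set $\mathscr X\subset\{\mathbf x:\sum_k|x_k|\le1\}$. The gain is $G_{\mathbf x}=\sum_kx_kG(\mathbf z^k)$. The MV problem with risk aversion $\gamma\ge0$ is to maximize

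$$U(\mathbf x)=\mathrm E_P[G_{\mathbf x}]-\frac\gamma2\mathrm{Var}_P(G_{\mathbf x})=\mathbf x^\top\mu-\frac\gamma2\,\mathbf x^\top\Sigma\mathbf x,$$

where $\mu$ and $\Sigma$ are the real-world mean vector and covariance matrix of the $K$ gains. For a tail probability $\alpha\in(0,1)$, the CVaR problem (Rockafellar and Uryasev 2000) is to minimize

$$\mathrm{CVaR}_\alpha(\mathbf x)=\min_u\left\{u+\alpha^{-1}\mathrm E_P[(-G_{\mathbf x}-u)^+]\right\}.\tag{2}$$

We call $\mathbf x\in\mathscr X$ *$\varepsilon$-optimal* if its objective value is within $\varepsilon$ of the optimum. The following theorem is proved in Section A.5.

**Theorem 3** Suppose that Assumption 1 holds, that each rule satisfies Assumption 2, and that $\varepsilon\in(0,1/2]$.

(a) An expected budget of $CK^2\log(2K)\,\varepsilon^{-\max\{2,p\}}\log^4(1/\varepsilon)$ yields a vector $\hat\mu$ and a positive semi-definite matrix $\check\Sigma$ with the following property. With probability at least $0.9$, simultaneously for all $\gamma$ and $\mathscr X$, every maximizer of $\mathbf x^\top\hat\mu-\frac\gamma2\mathbf x^\top\check\Sigma\mathbf x$ over $\mathscr X$ is $(1+\gamma)\varepsilon$-optimal for the MV problem.

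(b) If $f$ is convex and satisfies Assumption 3, an $\varepsilon$-optimal solution of $\min_{\mathbf x\in\mathscr X}\mathrm E_P[f(G_{\mathbf x})]$ can be found with probability at least $0.9$, with expected budget at most $\varepsilon^{-\kappa}$ times a polynomial in $K$ and $\log(1/\varepsilon)$. For fixed $\alpha$, the same holds for the CVaR problem with $\kappa=2p$.

## 5 LOWER BOUNDS

We now show that the exponent $\kappa$ cannot be improved. The next theorem applies to all adaptive and randomized algorithms, and is proved in Section A.6.

**Theorem 4** Let the risk criterion be the lower partial moment of order $s$ or, if $s=1$, $\mathrm{CVaR}_\alpha$. Consider an algorithm that performs one of the tasks below with probability at least $3/4$, for every $H$ and for all models and rules that satisfy Assumptions 1 and 2 with $d=1$. Let $\Gamma$ be its worst-case expected budget. There is a constant $c>0$, independent of $\varepsilon$ and of the algorithm, such that the following hold for all sufficiently small $\varepsilon$.

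(a) Estimating the risk of one rule to within $\varepsilon$ requires $\Gamma\ge c\,\varepsilon^{-\kappa}\log^{-6p}(1/\varepsilon)$.

(b) Finding an $\varepsilon$-optimal convex combination of two rules for this criterion requires $\Gamma\ge c\,\varepsilon^{-2p/s}\log^{-6p}(1/\varepsilon)$.

(c) For fixed $\gamma$, finding an $\varepsilon$-optimal solution of the MV problem requires $\Gamma\ge c\,\varepsilon^{-2}$.

The exponent in Theorem 2 is thus optimal for all $p$ and $s$. The exponents in Theorem 3 are optimal for $p\le2$ in part (a), and for $p\ge s$ in part (b).

In the hard models, the final position is correlated with a rapidly oscillating function of the gain from $N$ earlier small trades. The phase of this oscillation affects the risk. We show that no sampling design can detect the phase with substantially fewer than $N^2$ runs, which is the order of the cost of pricing every trade along one path.

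## 6 CONCLUSIONS

Under Assumptions 1–3, we have shown that the worst-case cost of estimating the expected loss of a rebalanced derivative portfolio is $\varepsilon^{-2\max\{1,p/s\}}$, up to logarithmic factors. For rules of bounded quadratic variation, MV optimization keeps the Monte Carlo exponent at any trading frequency, whereas the worst-case exponent for CVaR doubles.

The results concern combinations of given rules whose positions can be computed from the risk factors. They do not cover rules that depend on the unknown prices, or optimization over all adapted strategies. The exact logarithmic factors and the numerical performance of the method remain to be studied.

## A APPENDIX

### A.1 Proof of Theorem 1

Write $\mathrm E_i$ for the expectation given $X_{\sigma_i}$. Let $\mathbf v=\mathbf V_{\sigma_i}$, $\mathbf v_+=\mathbf V_{\sigma_{i+1}}$ and $e=\mathbf a_{\sigma_i}^\top(\mathbf v_+-\mathbf v)$.

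(a) The selection probability lies in $[0,1]$ and treats the two runs symmetrically. Hence a bounded function $\varphi$ of the retained history has conditional mean

$$\mathrm E_i\left[\varphi(X_{\sigma_{i+1}})\{1+\lambda\mathbf a_{\sigma_i}^\top(\mathbf Y-\mathbf Y')\}\right]=\mathrm E_i\left[\varphi(X_{\sigma_{i+1}})(1+\lambda e)\right].$$

Here $X_{\sigma_{i+1}}$ belongs to the first run. Given this history, $\mathbf Y$ has mean $\mathbf v_+$ and $\mathbf Y'$ has mean $\mathbf v$. Each transition therefore has density $1+\lambda e$ with respect to $Q$, and the claim follows by multiplication.

(b) We have $\mathrm E_i[e]=0$, $|e|\le|\mathbf v_+-\mathbf v|$ and $\big||\mathbf v|^2-|\mathbf v_+|^2\big|\le2|\mathbf v_+-\mathbf v|$. Thus

$$\begin{aligned}
\mathrm E_i\left[|1+\lambda e|^2(2-|\mathbf v_+|^2)\right]
&=\mathrm E_i[2-|\mathbf v_+|^2]+2\,\mathrm{Re}(\lambda)\,\mathrm E_i[e(|\mathbf v|^2-|\mathbf v_+|^2)]+|\lambda|^2\mathrm E_i[e^2(2-|\mathbf v_+|^2)]\\
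&\le2-|\mathbf v|^2-(1-4|\lambda|-2|\lambda|^2)\,\mathrm E_i|\mathbf v_+-\mathbf v|^2.
\end{aligned}$$

For $|\lambda|\le1/5$, this is at most $2-|\mathbf v|^2$. The squared modulus of the $i$th partial product, multiplied by $2-|\mathbf V_{\sigma_i}|^2$, is therefore a supermartingale. It starts at a value of at most 2 and ends, after at most $H$ steps, at a value of at least $|\mathcal E_\lambda|^2$. ∎

### A.2 Proof of Proposition 1

The interpolation formula of Riesz (1914) states that every trigonometric polynomial $T$ of degree at most $n$ satisfies

$$T'(0)=n\sum_{r=1}^{2n}(-1)^{r+1}\pi_rT(\theta_r).$$

Taking $T(\theta)=\sin n\theta$ shows that $\sum_r\pi_r=1$.

The polynomial $\phi(\lambda)=\mathrm E[Z\mathcal E_\lambda]$ has $\phi'(0)=\mathrm E[ZG(\mathbf a)]$. By Theorem 1(b), $|\phi|\le\sqrt2\|Z\|_2$ on the disc $|\lambda|\le1/5$. By Cauchy's estimates, its Taylor polynomial $\phi_n$ of degree $n$ satisfies

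$$|\phi(\lambda)-\phi_n(\lambda)|\le\sqrt2\,2^{-n}\|Z\|_2\qquad\text{for }|\lambda|\le1/10.$$

By Theorem 1(a), the mean of $\hat D$ is $10n\sum_r(-1)^{r+1}\pi_r\phi((\sin\theta_r)/10)$. If $\phi$ is replaced by $\phi_n$, this equals $\phi'(0)$ by Riesz's formula. The bias bound follows.

For each sampled $\lambda$, the Cauchy–Schwarz inequality gives

$$\mathrm E[Z^2\mathcal E_\lambda]\le\sqrt2\,\|Z\|_4^2,\qquad \mathrm E[(2N+c_Z)\mathcal E_\lambda]\le\sqrt2\,\|2N+c_Z\|_2.$$

These imply the other two bounds. ∎

### A.3 Proof of Lemma 1

We use the following inequality of Burkholder (1988). If the initial value and the increments of one Hilbert-space martingale are dominated in norm by those of another, then for $q\ge2$ the $L^q$ norm of the first is at most $q-1$ times that of the second. Consequently,

$$\|G(\mathbf a)\|_q\le(q-1)\,\delta\,\|\mathbf Y\|_q\qquad\text{whenever }|\mathbf a_t|\le\delta\text{ for all }t.\tag{3}$$

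This gives $\|G\|_8\le7$ and $\|G-G_k\|_8\le7\cdot2^{-k}$.

Given $X_H$, the error $\hat G_k-G_k$ is a sum of independent, centered and bounded terms. By Hoeffding's lemma, it is sub-Gaussian with variance parameter $\sum_i|\mathbf b_i|^2/m_i\le4^{-k}$, where the sum runs over the nonzero $\mathbf b_i$. Hence its $L^8$ norm is at most $C2^{-k}$.

Finally, let $R=\sum_{i\ge1}|\mathbf b_i|^p$, so that $\|R\|_4\le M$. Since $|\mathbf b_i|>2^{-k}$ for $0<i<N_k$,

$$N_k\le1+2^{pk}R,\qquad B\le2+2^{(p-1)k}R.$$

Therefore $\sum_im_i\le N_k+1+4^kB^2\le C4^{pk}(1+R)^2$, which gives the remaining bounds. ∎

### A.4 Proof of Theorem 2

*Bias.* Let $\Psi_{-1}=0$ and $\Psi_k=L\{f(\hat G_k)+f'(\hat G_k)(G_\ell-\hat G_k)\}$. Direct expansion gives

$$\Psi_k-\Psi_{k-1}=A_k+Z_k(G_\ell-\hat G_k').$$

By conditional independence, $\mathrm E[Z_k\hat G_k']=\mathrm E[Z_kG_k]$. Summing over $k$ shows that (1) equals $\mathrm E[\Psi_J]$.

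Assumption 3 implies

$$|f(y)-f(y')-f'(y')(y-y')|\le M|y-y'|^s,\qquad|f'(y)|\le M(2+|y|).\tag{4}$$

Hölder's inequality and Lemma 1 then give

$$|\mathrm E[\Psi_J]-\mathrm E[Lf(G)]|\le M\,\mathrm E[L|G-\hat G_J|^s]+\mathrm E\big[L|f'(\hat G_J)|\,|G-G_\ell|\big]\le C(2^{-sJ}+2^{-\ell})\le C\varepsilon.$$

The same tools, with $\|L\|_8\le M$, give

$$\|Z_k\|_4\le C2^{-(s-1)k},\qquad\|A_k\|_2\le C2^{-sk}.$$

By Proposition 1, the estimators $\hat D$ add a total bias of at most $Cn2^{-n}\sum_k\sum_{j>k}2^{-j}$. This is at most $C\varepsilon$ because $n=2\ell$.

*Variance and budget.* By Lemma 1 and Proposition 1, one replication of a term in (1) has standard deviation at most $Cv$ and expected budget at most $Cw$, where

$$(v,w)=\begin{cases}\big(2^{-sk},\ 4^{pk}\big)&\text{for }A_k,\\[2pt] \big(\ell\,2^{-j-(s-1)k},\ 2^{pj}+4^{pk}\big)&\text{for the term }(k,j).\end{cases}$$

Let $S=\sum v\sqrt w$, summed over all terms, and give each term $\lceil\varepsilon^{-2}Sv/\sqrt w\,\rceil$ replications. The total variance is then at most $C\varepsilon^2$, and the expected budget is at most $C(\varepsilon^{-2}S^2+\sum w)$.

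Since $s\le2$, we have $\sum w\le C\ell(2^{p\ell}+4^{pJ})\le C\ell\varepsilon^{-2p/s}$. Moreover,

$$S\le2\ell\sum_{k=0}^J2^{(p-s)k}+\ell\sum_{j=1}^{\ell}\sum_{k=0}^{j-1}2^{(p/2-1)j-(s-1)k}.$$

Let $\beta=(p/s-1)^+$. The first sum is at most $C\ell\varepsilon^{-\beta}$. In the double sum, the inner sum is at most $C2^{(p/2-1)j}$ if $s>1$, and equals $j2^{(p/2-1)j}$ if $s=1$. In both cases it is at most $C2^{\beta j}$. Hence $S\le C\ell^2\varepsilon^{-\beta}$, and the theorem follows because $2+2\beta=\kappa$. ∎

*Unbounded payoffs.* Suppose that $\mathbf Y$ has all moments, and let $b=\varepsilon^{-\eta'}$ with $\eta'>0$. By (3) and Markov's inequality, replacing $\mathbf Y$ by $\mathbf Y\mathbb 1\{|\mathbf Y|\le b\}$ changes $G$ by $O(\varepsilon)$ in $L^4$. By (4), it changes $\mathrm E_P[f(G)]$ by $O(\varepsilon)$. Now apply the theorem to the truncated payoff divided by $b$, with loss $f(by)/b^2$ and accuracy $\varepsilon/b^2$. The budget is $O(\varepsilon^{-\kappa(1+2\eta')}\log^4(1/\varepsilon))$, and $\eta'$ is arbitrary.

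### A.5 Proof of Theorem 3

By convexity of $|\cdot|^p$, the rule $\sum_kx_k\mathbf z^k$ satisfies Assumption 2 whenever $\sum_k|x_k|\le1$.

(a) We have

$$G(\mathbf z^k)G(\mathbf z^l)=G\Big(\frac{\mathbf z^k+\mathbf z^l}2\Big)^2-G\Big(\frac{\mathbf z^k-\mathbf z^l}2\Big)^2.$$

Hence $\mu$ and $\Sigma$ are determined by $O(K^2)$ expectations to which Theorem 2 applies with $s=2$. Estimate each by the median of $O(\log(2K))$ independent copies, with accuracy a small constant multiple of $\varepsilon$. The entries of $\mu$ are bounded by $C$. Thus, with probability at least $0.9$, all entries of the resulting $\hat\mu$ and $\hat\Sigma$ have error at most $\varepsilon/2$.

As in Datta and Zou (2017), let $\check\Sigma$ be a positive semi-definite matrix nearest to $\hat\Sigma$ in the entrywise maximum norm. Since $\Sigma$ is a candidate, the entries of $\check\Sigma$ have error at most $\varepsilon$. The estimated objective is then within $(1+\gamma)\varepsilon/2$ of $U$ on the whole $\ell_1$ unit ball, which proves the claim.

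(b) We use Corollary 1 of Belloni et al. (2015). Let $F$ be convex and Lipschitz on a known convex body in $\mathbb R^m$ that lies between two balls whose radii have ratio $O(\sqrt m)$. Suppose that $|\hat F-F|\le\varepsilon/m$ on the body. Then a randomized algorithm finds a point whose expected optimality gap for $F$ is $O(\varepsilon)$. It uses $O(m^{4.5})$ evaluations of $\hat F$, up to factors polylogarithmic in $m$, $1/\varepsilon$ and the Lipschitz constant.

By (3) and (4), $\mathrm E_P[f(G_{\mathbf x})]$ is Lipschitz on the $\ell_1$ unit ball in the $\ell_1$ norm, with some constant $C_0\le C$. Let $F$ be this function plus $C_0$ times the $\ell_1$ distance to $\mathscr X$. Projecting an approximate minimizer of $F$ onto $\mathscr X$ in that norm does not increase its optimality gap. The ball satisfies the geometric condition above.

To define $\hat F$, round to a net whose mesh is a small multiple of $\varepsilon/K$. At each net point, use the median of $O(K\log(2K/\varepsilon))$ independent estimates from Theorem 2, with accuracy a small multiple of $\varepsilon/K$. These estimates are simulated only when first requested. A union bound over the net gives $|\hat F-F|\le\varepsilon/K$ everywhere with probability at least $0.95$. The claim follows from Markov's inequality after dividing $\varepsilon$ by a constant.

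For CVaR, a minimizer $u$ in (2) is a quantile of $-G_{\mathbf x}$. It therefore satisfies $|u|\le u_0\triangleq C/\min\{\alpha,1-\alpha\}$. The objective in (2) is jointly convex and Lipschitz in $(\mathbf x,u)$, and its loss satisfies Assumption 3 with $s=1$ and a constant depending on $\alpha$. Apply the same argument on the product of the ball and $[-u_0,u_0]$. ∎

### A.6 Proof of Theorem 4

We begin with a contraction property of Gaussian smoothing. For a smooth $2\pi$-periodic function $h$, let $[h]$ be the least $A$ such that $|h(x)-h(y)|\le A|\sin((x-y)/2)|$ for all $x,y$. This is a translation-invariant seminorm.

**Lemma 2** Let $u(t,x)=\ln\mathrm E[e^{h(x+\sqrt t\,\zeta)}]$, where $\zeta$ is standard normal. Then $[u(t,\cdot)]\le e^{-t/2}[h]$.

*Proof.* The function $u$ solves $u_t=\frac12(u_{xx}+u_x^2)$. Fix $\eta,t_0>0$. On the set $0\le t\le t_0$, $0\le x-y\le2\pi$, consider

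$$\Omega=u(t,x)-u(t,y)-\Xi-\eta t,\qquad \Xi=[h]e^{-t/2}\sin\frac{x-y}2.$$

By periodicity, $\Omega$ attains its maximum. It is nonpositive when $t=0$ or $x-y\in\{0,2\pi\}$.

At a positive maximum, we would have $\Omega_t\ge0$. The first derivative in the direction $(1,1)$ would give $u_x(t,x)=u_x(t,y)$. The second derivative in the direction $(1,-1)$ would give $u_{xx}(t,x)-u_{xx}(t,y)+\Xi\le0$. Hence

$$\Omega_t=\tfrac12\{u_{xx}(t,x)-u_{xx}(t,y)+\Xi\}-\eta<0,$$

a contradiction. Thus $\Omega\le0$, and we let $\eta\downarrow0$. Replacing $(x,y)$ by $(y+2\pi,x)$ gives the bound with the opposite sign. ∎

Constants in the rest of this section may also depend on $\alpha$.

**Step 1: The models.** For a large integer $N$, let

$$H=2N+3,\qquad a=H^{-1/p},\qquad\omega=8\sqrt{\ln N},\qquad n=\Big\lfloor\frac{N^2}{2\log_2N}\Big\rfloor.$$

Let $q=\min\{\alpha,1-\alpha\}$ for CVaR, and $q=1/2$ otherwise. The model with phase $\theta$ has $L=1$ and draws one variable per date, in the following order.

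- A label $I\in\{0,1,2\}$, with probabilities $1-q$, $q/2$ and $q/2$.
- Independent normal variables $\xi_1,\xi_1',\dots,\xi_N,\xi_N'$, with mean zero and variance $1/N$.
- A bit $D$, equal to 1 with conditional probability $\frac12+\frac14\cos(\theta+\omega g)$, where $g=\sum_i\xi_i$.
- An independent standard normal variable $\zeta$.

Let $W=\sum_i(\xi_i+\xi_i')+\zeta$, and let $Y$ be $W/\omega$ clipped to $[-1,1]$.

Rule $k\in\{1,2\}$ trades only when $I=k$. It then holds $-a$ during each step that draws a $\xi_i$. During the last step, rule 1 holds $-aD$ and rule 2 holds $-a(1-D)$. All other positions are zero. Both rules satisfy Assumption 2 because $Ha^p=1$.

**Step 2: The risk depends on the phase.** Give the rules weights $x$ and $1-x$. If $Y$ were not clipped, the loss $-G$ would be $x(a/\omega)(g+D\zeta)$ when $I=1$, and $(1-x)(a/\omega)(g+(1-D)\zeta)$ when $I=2$. Since $W$ is normal with variance 3, (3) shows that clipping changes the loss in $L^2$ by at most

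$$(a/\omega)\,\|W\mathbb 1\{|W|>\omega\}\|_2\le C(a/\omega)e^{-\omega^2/24}\le C(a/\omega)N^{-2}.$$

Replacing $D$ by $1-D$ has the same effect as adding $\pi$ to $\theta$. Uniformly in $x\in[0,1]$, the lower partial moment therefore equals

$$\frac q2\Big(\frac a\omega\Big)^s\{\psi_\theta(x)+O(N^{-2})\},\qquad\psi_\theta(x)=x^s\Phi_\theta+(1-x)^s\Phi_{\theta+\pi},\tag{5}$$

where $\Phi_\theta$ is the mean of $((g+D\zeta)^+)^s$ under phase $\theta$. The loss is nonzero with probability at most $q$. In the CVaR case, $u=0$ is therefore a minimizer in (2), and the risk is (5) with $s=1$, divided by $\alpha$.

By the definition of $D$,

$$\Phi_\theta-\Phi_{\theta+\pi}=\tfrac12\mathrm{Re}(e^{\mathrm i\theta}\chi),\qquad\chi=\mathrm E\big[e^{\mathrm i\omega g}((g+\zeta)^+)^s\big]-\mathrm E\big[e^{\mathrm i\omega g}(g^+)^s\big].$$

Given $g+\zeta$, the variable $g$ is normal with variance $1/2$. Hence the first term of $\chi$ is $O(e^{-\omega^2/4})$. For the second term, rotate the contour to the ray $y=re^{\mathrm i\pi/8}/\omega$ and apply dominated convergence to obtain

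$$\omega^{s+1}\left|\int_0^\infty y^se^{-y^2/2+\mathrm i\omega y}\,\mathrm dy\right|\ \longrightarrow\ \left|\int_0^\infty r^s\exp(\mathrm ire^{\mathrm i\pi/8})\,\mathrm dr\right|=\int_0^\infty r^se^{-r}\,\mathrm dr>0.$$

We can thus choose $\theta_0$ such that $\Delta\triangleq\Phi_{\theta_0}-\Phi_{\theta_0+\pi}=|\chi|/2$ is of exact order $\omega^{-s-1}$.

The function $\psi_{\theta_0}$ is convex, has derivative at least $\Delta/2$ at $x=1/2$, and has a bounded second derivative on $[1/4,3/4]$. Its values on $[1/2,1]$ therefore exceed its minimum by at least a constant multiple of $\Delta^2$. Also, $\psi_{\theta_0+\pi}(x)=\psi_{\theta_0}(1-x)$.

Let $\varepsilon_N=c_0a^s\omega^{-3s-2}$ for a small constant $c_0>0$. By (5), for large $N$, every $\varepsilon_N$-optimal $x$ is below $1/2$ under $\theta_0$ and above $1/2$ under $\theta_0+\pi$. The risks of rule 1 under the two phases also differ by more than $2\varepsilon_N$. Success in task (a) or (b) at accuracy $\varepsilon_N$ thus identifies the phase.

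**Step 3: The payoffs leave the gain uncertain.** Suppose for now that an algorithm makes at most $n$ runs and observes only $I$, $D$ and $W$ on each. Condition on its internal randomness. The histories it generates form a tree with at most $n$ leaves.

The algorithm's decisions are functions of earlier observations. Hence the likelihood of a transcript is that of the same observations on a tree fixed in advance. Up to a factor that does not depend on $\theta$, it equals

$$\Lambda(\theta)=\mathrm E\Big[\prod_b\big\{1\pm\tfrac12\cos(\theta+\omega g_b)\big\}\ \Big|\ \text{all observed }W\Big].\tag{6}$$

Here $b$ ranges over the nodes at which a bit is drawn, and the signs are given by the observed bits. We use $v$ for nodes at which a $\xi$ is drawn and $v'$ for nodes at which a $\xi'$ is drawn. The symbol $\prec$ denotes ancestry, so that $g_b=\sum_{v\prec b}\xi_v$.

Given the observed values of $W$, the vector $((\xi_v),(\xi'_{v'}))$ is Gaussian. Its inverse covariance matrix has the quadratic form

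$$\mathcal Q(\mathbf w,\mathbf w')=N|\mathbf w|^2+N|\mathbf w'|^2+\sum_{\text{leaves }l}\Big(\sum_{v\prec l}w_v+\sum_{v'\prec l}w'_{v'}\Big)^2.$$

The corresponding form for $(\xi_v)$ alone is $\min_{\mathbf w'}\mathcal Q(\mathbf w,\mathbf w')$.

For each $v$, choose a child with the largest number of leaves below it, and call it *heavy*. Call the other leaves below $v$ *light for $v$*, and let $n_v$ be their number. Passing to a child that is not heavy at least halves the number of leaves. Hence each leaf is light for at most $\log_2n$ nodes.

Take $w'_{v'}=-w_v$ if $v'$ is the heavy child of $v$, and $w'_{v'}=0$ otherwise. The sum at a leaf then contains only the nodes for which that leaf is light. By the Cauchy–Schwarz inequality,

$$\min_{\mathbf w'}\mathcal Q(\mathbf w,\mathbf w')\le\sum_v\frac{w_v^2}{t_v},\qquad t_v\triangleq\frac1{2N+n_v\log_2n}.$$

The conditional covariance of $(\xi_v)$ therefore dominates $\mathrm{diag}(t_v)$. Under the conditional law, we can write $\xi_v=\xi_v^\circ+\tilde\xi_v$. Here the $\tilde\xi_v$ are independent centered normal variables with variances $t_v$, and are independent of $(\xi_v^\circ)$.

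Fix $b$. For large $N$, the path to $b$ takes the heavy child at $m\ge N-\log_2n\ge N/2$ of its nodes $v$. The sets of light leaves of these nodes are disjoint, so their sizes sum to at most $n$. Since $n\log_2n\le N^2$, the Cauchy–Schwarz inequality gives

$$\sum_{v\prec b}t_v\ge\frac{m^2}{2Nm+N^2}\ge\frac18.\tag{7}$$

**Step 4: The bits do not reveal the phase.** In (6), condition on $(\xi_v^\circ)$ and integrate out the $\tilde\xi_v$ from the bottom of the tree upward. The logarithm of the contribution of each subtree is a smooth periodic function of the phase accumulated above it.

At a node $b$, this function is a translate of $\ln(1\pm\frac12\cos x)$, whose seminorm is at most 2. At any higher node, the functions of the children add, because their subtrees involve independent variables. At a node $v$, the sum is then smoothed as in Lemma 2 with $t=\omega^2t_v$. By induction and (7), the function at the root has seminorm at most

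$$\sum_b2\exp\Big(-\frac{\omega^2}2\sum_{v\prec b}t_v\Big)\le2ne^{-\omega^2/16}\le2N^{-2}.$$

This bound holds for every $(\xi_v^\circ)$. Hence $\Lambda(\theta)\le e^{2/N^2}\Lambda(\theta')$ for all $\theta,\theta'$ and for every transcript. The laws of the transcript under the two phases are therefore within total variation distance $2N^{-2}$.

**Step 5: Observing the risk factors does not help.** Section 2 allows the algorithm to see the whole path. To account for this, let the risk factor at each Gaussian date be an independent uniform variable $\upsilon$ on $(0,1)$. Define the Gaussian variable by applying its quantile function to the fractional part of

$$m_0\upsilon+\nu_{\lceil m_0\upsilon\rceil},$$

where $m_0=100(nH)^2$ and $\nu\in[0,1]^{m_0}$ is a further parameter of the model. Steps 1 and 2 hold unchanged for every $\nu$.

Now draw $\nu$ uniformly at random. A risk factor that falls in a previously unvisited cell of length $1/m_0$ yields a Gaussian variable independent of that risk factor and of the past. In $n$ runs, some cell is visited twice with probability at most $0.01$. Up to this error, the algorithm can be imitated by one of the type considered in Step 3, which supplies its own uniform variables.

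Suppose that $\Gamma\le n/10$ for task (a) or (b) at some accuracy $\varepsilon\le\varepsilon_N$. Stop the algorithm after $n$ runs. By Markov's inequality, its imitation identifies each of the two phases with probability at least $0.75-0.1-0.01=0.64$. This contradicts Step 4 for large $N$.

Finally, take the largest $N$ with $\varepsilon_N\ge\varepsilon$. Since $\varepsilon_N$ is of exact order $N^{-s/p}(\ln N)^{-(3s+2)/2}$,

$$\Gamma>\frac n{10}\ge c\,\varepsilon^{-2p/s}\{\log(1/\varepsilon)\}^{-1-p(3s+2)/s}\ge c\,\varepsilon^{-2p/s}\log^{-6p}(1/\varepsilon).$$

This proves (b), and proves (a) for $p\ge s$.

**Step 6: The exponent 2.** We use the classical fact that distinguishing two coins whose biases differ by order $\varepsilon$, and stay away from 0 and 1, requires order $\varepsilon^{-2}$ tosses in expectation.

For the rest of (a), take $H=1$, $L=1$ and a unit position. Let $Y$ equal $1$ and $-1$ with probability $\vartheta/2$ each, and $0$ otherwise, where $\vartheta\in[q/2,q]$. The lower partial moment is $\vartheta/2$ and the CVaR is $\vartheta/(2\alpha)$. Each run amounts to one toss of a coin with bias $\vartheta$.

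For (c), take $H=2$, let $X_1=\pm1$ with equal probabilities under $Q$, and let $L=1+X_1/2$. Let $Y=\pm1$ with $\mathrm E[Y\mid X_1]=\vartheta X_1$, where $\vartheta=\pm8\varepsilon$. Holding $x\in[-1,1]$ during the first step gives $U(x)=x\vartheta/2+O(\varepsilon^2)$. An $\varepsilon$-optimal $x$ therefore reveals the sign of $\vartheta$, while each run provides one toss of the coin $X_1Y$. ∎
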